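# An Exact Jacobian-based Formulation of Distributionally Robust Classification on Manifolds with Curvature Bounded Below

Claude

*Autonomous unpublished manuscript*

## Abstract

Confining a Wasserstein adversary to the data manifold makes distributionally robust optimization (DRO) less pessimistic, but it seems to require tangent spaces, geodesic distances and an inner maximization. We show that the population problem can be formulated without any of them. Consider $k$ classes, a convex loss with values in $[0,1]$, a transport penalty $\nu>0$, and data whose Bakry–Émery curvature is at least $-K$. When all measurable models are allowed, we prove that the least favorable shift has density at most $ke^{K/(2\nu)}$ relative to the data, whatever the dimension and the embedding. As a consequence, manifold-based DRO is *exactly* the minimization of an expected loss with a hinged, time-dependent Jacobian penalty, evaluated only at data points.

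For a bounded model class, and up to its approximation error, the empirical minimizer estimates the optimal robust risk and attains it against all shifts that obey such a density bound. The dimension affects the sample size only through $K$ and the class. For binary classification with the 0–1 loss, we show that $e^{K/(4\nu)}$ is the right exponential order of both the penalty weight and the sample size. We also show that, without further assumptions, robustness to *all* shifts can require exponentially many samples in the dimension.

## 1 Introduction

A classifier is rarely tested on the distribution on which it was trained. **Distributionally robust optimization (DRO)** prepares for this by minimizing the worst risk over an **uncertainty set**, often a Wasserstein ball around the data distribution $P$. A ball in the ambient space contains many unrealistic distributions. Huang & Ding (2025) therefore proposed **manifold-based Wasserstein DRO (MWDRO)**, whose uncertainty set is

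$$\{Q\text{ supported on }\mathcal M:\ \mathcal{GW}(Q,P)\le\delta\}.\tag{1}$$

Here $\mathcal M$ is the data manifold and $\mathcal{GW}$ is the quadratic Wasserstein distance for its geodesic metric. In practice the radius $\delta$ is replaced by a Lagrange multiplier $\nu$.

Two obstacles stand in the way. First, $\mathcal M$ is unknown. Its tangent spaces and geodesic distances can be estimated only at rates that deteriorate with its dimension (Aamari & Levrard, 2019; Aamari et al., 2023). Second, the inner maximization is not concave unless the adversary is weak.

Huang and Ding read tangent directions from the Jacobian of a regularized encoder, and use the length of the ascent trajectory in place of the geodesic distance. Their analysis assumes that these directions are tangent and that $\nu$ exceeds the smoothness constant $\beta$ of the loss. It gives an approximation factor that diverges as $\nu\downarrow\beta$.

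In their method the Jacobian penalty is a tool for building an adversary. We show that a suitable Jacobian penalty can replace the adversary. Our contributions, for convex losses in $[0,1]$ and data with curvature at least $-K$, are as follows.

1. **The least favorable shift stays where the data are.** At the equilibrium of MWDRO over all measurable models, each shifted class has density at most $ke^{K/(2\nu)}$ relative to the data, along the whole transport (Theorem 2).

2. **An exact formulation with no adversary.** For every $\nu>0$, a Jacobian-penalized expected loss has the same optimal value as population MWDRO, and the same optimal models up to null sets (Theorem 1). The objective does not mention $\mathcal M$.

3. **Finite-sample guarantees and their limits.** For a bounded class, and up to its approximation error, we learn the optimal value and a model that attains it against all shifts of bounded density (Theorem 3). The exponent of the curvature dependence is optimal for the binary 0–1 loss (Theorem 4). The guarantee extends to all shifts under a Laplacian bound on the models (Proposition 1), and fails to extend in general (Theorem 5).

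### 1.1 Relations to other DRO methods

**Regularization and inner maximization.** Gradient penalties describe Wasserstein DRO to first order in the radius (Bartl et al., 2021; Gao et al., 2024). Exact identities are known for special models, such as linear ones (Shafieezadeh-Abadeh et al., 2019). Sinha et al. (2018) solve the inner problem when it is concave, and Abdollahpoorrostam et al. (2026) approach the nonconcave regime by reparametrizing the adversary. Liu et al. (2022) represent the geometry by a neighborhood graph. Our identity holds at a fixed $\nu$, for nonlinear models, and estimates no geometry.

**Least favorable distributions.** García Trillos et al. (2023) identified optimal attacks with generalized Wasserstein barycenters, and García Trillos & García Trillos (2025) treated general losses. Density bounds for barycenters with *fixed* weights are due to Agueh & Carlier (2011) and Kim & Pass (2017), and the binary 0–1 case of our bound is close to these. For a general loss the weights are the posterior probabilities under the attack, so they are unknown and vary from point to point.

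We handle this with the flow interchange technique of Matthes et al. (2009), which Han et al. (2024) used in a similar form for fixed-weight barycenters. Our addition is that Bayes optimality supplies the monotonicity this technique needs, separately on every measurable set. Gigli (2023) proved a density bound for the best response to a single function with bounded Laplacian. Proposition 1 uses a version of that bound.

**Penalties and congested transport.** The Hamilton–Jacobi dual of optimal transport is classical (Benamou & Brenier, 2000). Milne & Nachman (2022) showed that the gradient penalty of Wasserstein GANs computes a congested transport cost, which strictly exceeds the intended distance at every finite weight. Our penalty also corresponds to a limit on congestion, but we prove that the optimal adversary already respects that limit.

## 2 Preliminaries

**Notations.** Let $(X,Y)\sim P$ take values in $\mathcal M\times[k]$, with $\mathcal M\subset\mathbb R^D$. Let $\mu$ be the law of $X$, and put $\mu_y(A)=P(X\in A,Y=y)$. The geodesic distance is $d_g$. The Euclidean and Riemannian gradients are $\nabla$ and $\nabla^{\mathcal M}$. We write $a_+=\max\{a,0\}$.

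**Assumption 1.** *$\mathcal M$ is a complete, connected, smooth $m$-dimensional embedded submanifold without boundary. The measure $\mu=e^{-W}\mathrm{vol}$ has a finite second moment for $d_g$, $W$ is smooth, and $\mathrm{Ric}+\mathrm{Hess}\,W\ge-K$ for some $K\ge0$.*

Every smooth positive density on a connected closed manifold satisfies this for some $K$. We can take $K=0$, in every dimension, for smooth positive log-concave densities on a subspace and for uniform measures on spheres and flat tori. The condition is intrinsic, so it survives any smooth isometric embedding, however tightly folded. Nothing is assumed about the labels.

**Assumption 2.** *Predictions lie in a compact convex subset $\mathcal Z$ of a Euclidean space, and each $\ell(\cdot,y):\mathcal Z\to[0,1]$ is continuous and convex.*

After rescaling, this covers the squared loss and the cross-entropy of bounded logits. It also covers the 0–1 loss of a randomized classifier, $\ell(z,y)=1-z_y$ on the simplex. For $k=2$ we call the latter the *binary 0–1 loss*.

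A *model* is a Borel map $f:\mathcal M\to\mathcal Z$. Following Sinha et al. (2018) and Huang & Ding (2025), we fix $\nu>0$ and study

$$R(f)=\mathbb E\sup_{q\in\mathcal M}\big[\ell(f(q),Y)-\nu d_g^2(X,q)\big],\qquad R^*=\inf_fR(f).\tag{2}$$

Labels are not moved. Problem (2) is the Lagrangian form of MWDRO: the value for the ball (1) is obtained by adding $\nu\delta^2$ and minimizing over $\nu$ (Gao & Kleywegt, 2023).

**Definition 1 (Shift).** *A shift is a random constant-speed geodesic $\gamma:[0,1]\to\mathcal M$, defined jointly with $(X,Y)$, with $\gamma_0=X$ and square-integrable length $|\gamma|$. Its payoff against $f$ is*

$$L(f,\gamma)=\mathbb E\big[\ell(f(\gamma_1),Y)-\nu|\gamma|^2\big].$$

*The shift is $C$-dominated if $\Pr(\gamma_t\in A,\,Y=y)\le C\mu(A)$ for all $t$, all $y$ and all Borel sets $A$.*

The robust risk $R(f)$ is the supremum of $L(f,\gamma)$ over all shifts, dominated or not.

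## 3 Our Formulation: MWDRO as Jacobian Regularization

We train the model together with a *potential* $\varphi$, which has one extra input $t\in[0,1]$ and one output per class. Both minimize the same objective.

**Definition 2 (Admissible pair).** *A pair $(f,\varphi)$ is admissible if $f$ is a model and $\varphi(t,x)\in\mathbb R^k$ is bounded and locally Lipschitz for $t\in[0,1]$ and $x$ in a neighborhood of $\mathcal M$ in $\mathbb R^D$. We also require $\varphi$ to be differentiable at $(dt\otimes\mu)$-almost every point.*

For such a pair define

$$v(t,x)=\sum_{y=1}^k\Big[\big(\ell(f(x),y)-\varphi_y(1,x)\big)_++\Big(\partial_t\varphi_y(t,x)+\frac{\|\nabla\varphi_y(t,x)\|^2}{4\nu}\Big)_+\Big].\tag{3}$$

Our objective, with weight $C>0$, is

$$J_C(f,\varphi)=\mathbb E\,\varphi_Y(0,X)+C\,\mathcal V(f,\varphi),\qquad \mathcal V(f,\varphi)=\int_0^1\mathbb E\,v(t,X)\,dt.\tag{4}$$

The vectors $\nabla\varphi_y$ are the rows of the ordinary input Jacobian, taken at unperturbed data points. Put

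$$C_0=ke^{K/(2\nu)}\ \text{ in general},\qquad C_0=e^{K/(4\nu)}\ \text{ for the binary 0–1 loss}.$$

**Theorem 1 (Exact formulation).** *Suppose Assumptions 1 and 2 hold, and let $\nu>0$ and $C\ge C_0$.*

*(i) The minimum of $J_C$ over all admissible pairs is attained and equals $R^*$. Every minimizer of $R$ belongs to a minimizing pair.*

*(ii) If $C>C_0$ and $(f,\varphi)$ minimizes $J_C$, then $R(f)=R^*$ after changing $f$ on a $\mu$-null set. No change is needed if $f$ is continuous.*

*(iii) Let $\gamma^*$ be the least favorable shift of Theorem 2. Every admissible pair satisfies*

$$\frac1{4\nu}\,\mathbb E\int_0^1\big\|\nabla\varphi_Y(t,\gamma_t^*)-2\nu\dot\gamma_t^*\big\|^2dt+(C-C_0)\mathcal V(f,\varphi)\le J_C(f,\varphi)-R^*.$$

**Remark 1.** Parts (i) and (ii) concern the original problem (2), with no restriction on the adversary. Part (iii) bears on the question of Huang and Ding whether a network's Jacobian can supply tangent directions. The excess objective controls the mean squared distance from the Jacobian rows to the tangent vectors that the optimal adversary uses. In particular, it controls their normal components along that adversary's paths.

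**Remark 2.** Write $\ell_y=\ell(f(\cdot),y)$. For the trial potential $\varphi_y=\ell_y+(1-t)\|\nabla\ell_y\|^2/(4\nu)$, the first term of (4) is the usual gradient-regularized risk. Learning $\varphi$ under the hinge penalty turns this first-order approximation into an identity.

## 4 Our Approach for Solving MWDRO

Section 4.1 explains the objective, Section 4.2 gives the estimate that makes it exact, and Section 4.3 treats finite samples. The proofs are in the appendices.

### 4.1 The overview of our approach

**High-level idea.** Think of $\varphi_y(t,x)$ as a bound on what the adversary can still earn from position $x$ at time $t$. Where $v=0$, no movement raises this bound by more than it costs. The adversary can therefore beat $\varphi_Y(0,X)$ only by passing through points where $v>0$. A dominated shift cannot visit those points much more often than the data do.

**Lemma 1 (Certificate).** *For every admissible pair and every $C$-dominated shift $\gamma$,*

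$$L(f,\gamma)+\frac1{4\nu}\,\mathbb E\int_0^1\big\|\nabla\varphi_Y(t,\gamma_t)-2\nu\dot\gamma_t\big\|^2dt\le J_C(f,\varphi).$$

The manifold enters on its own. The penalty is charged only on $\mathcal M$, and a normal component of $\nabla\varphi_y$ can only increase it.

Lemma 1 does not yet say anything about $R^*$. A best response to a given model can be singular: a narrow peak of the loss attracts a whole neighborhood to a single point. The question that remains is this:

*Does the adversary still need to concentrate its mass when the learner plays optimally?*

### 4.2 Fine-grained analysis on the least favorable shift

**Theorem 2 (The least favorable shift is dominated).** *Under Assumptions 1 and 2, $R^*$ is attained. There is an almost surely unique shift $\gamma^*$ such that*

$$L(f,\gamma^*)\ge R^*\quad\text{for every model }f,$$

*and it is $C_0$-dominated. Let $Q$ be the law of $(\gamma_1^*,Y)$, let $Q_X$ be its first marginal, and let $\delta^2=\mathbb E|\gamma^*|^2$. Then $Q_X\le ke^{K/(2\nu)}\mu$ and*

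$$\mathrm{KL}(Q_X\,\|\,\mu)\le I_P-I_Q+\frac K2\delta^2,\tag{5}$$

*where $I_P$ and $I_Q$ are the mutual informations between input and label under $P$ and $Q$.*

For $K=0$, inequality (5) says that the attack distorts the input distribution by no more than the label information it destroys. The attacked inputs are then a reweighting of the clean inputs by a factor of at most $k$, however strong the adversary is.

**Why is the shift dominated?** Let every attacked class diffuse along $\mathcal M$ for a short time. This cannot make classification easier, because the learner could have added the noise itself. Since the attack was optimal, the diffusion cannot reduce its transport cost either. Under a curvature bound, however, diffusion does bring a measure closer to any measure of sufficiently smaller relative entropy. Hence the attack cannot have large relative entropy.

The same argument applies to the part of the attack that lands in any given set. This turns the entropy bound into a pointwise bound.

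### 4.3 The algorithm and its guarantees

**Algorithm 1** Adversary-free MWDRO

**Input:** independent samples $(X_i,Y_i)_{i\le n}$ from $P$, a class $\mathcal F$ of admissible pairs, constants $\nu$ and $C$.

1. Draw $t_1,\dots,t_n$ independently and uniformly from $[0,1]$.
2. Minimize $\widehat J(f,\varphi)=\frac1n\sum_i\big[\varphi_{Y_i}(0,X_i)+2C\,v(t_i,X_i)\big]$ over $\mathcal F$.

**Output:** a minimizer $(\hat f,\hat\varphi)$ and the minimum value $\widehat R$.

The objective is jointly convex in the functions $(f,\varphi)$. It is generally not convex in the weights of a network. We analyze the empirical minimizer, and not a particular optimizer.

Fix an everywhere defined version of $v$ for each pair. We say that $\mathcal F$ has *envelope* $B\ge1$ if $|\varphi_y(0,\cdot)|\le B$ and $0\le v\le B$ on $[0,1]\times\mathcal M$ for all its pairs. Let $N$ be the size of a $1/n$-net, in the supremum norm, chosen among the functions $(\varphi(0,\cdot),v)$ of the class. If these functions are $\Gamma$-Lipschitz in a parameter from $[-1,1]^p$, then $\log N=O(p\log(2+\Gamma n))$. The *approximation error* is

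$$\varepsilon_{\mathcal F}=\inf_{\mathcal F}J_{4C}-R^*.$$

**Theorem 3 (Finite samples).** *Suppose Assumptions 1 and 2 hold, $C\ge C_0$, and $\mathcal F$ has envelope $B$. For $\zeta\in(0,1)$ put*

$$u=\log\frac{4N}\zeta,\qquad\Delta=B\sqrt{\frac{2u}n}+\frac{12CBu}n.$$

*With probability at least $1-\zeta$:*

*(i) $-\Delta\le\widehat R-R^*\le\varepsilon_{\mathcal F}+\Delta$;*

*(ii) $L(\hat f,\gamma)\le\widehat R+\Delta\le R^*+\varepsilon_{\mathcal F}+2\Delta$ for every $C$-dominated shift $\gamma$;*

*(iii) $\mathbb E\int_0^1\|\nabla\hat\varphi_Y(t,\gamma_t^*)-2\nu\dot\gamma_t^*\|^2dt\le4\nu(\varepsilon_{\mathcal F}+2\Delta)$.*

**Remark 3.** Neither $m$, nor $D$, nor the reach of $\mathcal M$ appears in $\Delta$. The optimal pair constructed in Appendix C has envelope $1$. The size of a class that approximates it may still depend on the dimension, and so may $K$.

A one-sided bound on the weighted Laplacian $\mathsf L=\Delta_{\mathcal M}-\langle\nabla^{\mathcal M}W,\nabla^{\mathcal M}\,\cdot\,\rangle$ extends (ii) to all shifts. It imposes no condition such as $\nu>\beta$.

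**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let each $\ell(f(\cdot),y)$ be $C^2$ on $\mathcal M$ with $\mathsf L\,\ell(f(\cdot),y)\ge-\Lambda$, where $\Lambda\ge0$. Then*

$$R(f)=\min_\varphi J_C(f,\varphi)\qquad\text{for all }C\ge e^{(K+\Lambda)/(2\nu)}.$$

*If $C$ and all models of $\mathcal F$ satisfy these conditions in Theorem 3, then $R(\hat f)\le R^*+\varepsilon_{\mathcal F}+2\Delta$ on the same event.*

## 5 Lower Bounds

Both results use the binary 0–1 loss and $\nu=1$. Other values of $\nu$ follow by rescaling $\mathcal M$, which preserves $K/\nu$. The first result shows that the exponent in $C_0=e^{K/(4\nu)}$ cannot be lowered in Theorem 1 or in Theorem 3.

**Theorem 4 (Curvature).** *Fix $0<a<1/4$. There are $c>0$ and $B<\infty$ such that, for all large $K$, some two distributions on plane curves satisfy Assumption 1 with this $K$ and have the following properties.*

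*(i) For the first distribution, $\inf J_C<R^*$ whenever $C\le e^{aK}$.*

*(ii) Any estimator that is within $c$ of $R^*$ with probability at least $2/3$ under both distributions uses at least $e^{aK}$ samples.*

*(iii) Some two-element class has envelope $B$ and $\varepsilon_{\mathcal F}\le c/2$ under both distributions, for every $C$.*

The second result shows that no algorithm can remove the restriction to dominated shifts from Theorem 3(ii).

**Theorem 5 (Undominated shifts).** *For every $m\ge1$ and $\eta>0$ there are two distributions on compact $m$-dimensional manifolds that satisfy Assumption 1 with $K=1$ and have $R^*\le1/50$, such that the following hold.*

*(i) Some two-element class has an absolute constant as envelope and has $\varepsilon_{\mathcal F}\le\eta$ under both distributions, for every $C$.*

*(ii) Any learner that maps $n\le2^m/10$ samples to a Borel map $\hat f:\mathbb R^D\to\mathcal Z$ has $\mathbb E\,R(\hat f)\ge2/5$ under one of the two distributions.*

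## 6 Conclusion and Future Work

Under a lower curvature bound and for bounded convex losses, population MWDRO over all models is exactly a Jacobian regularization problem. The reason is that its least favorable shift is dominated by the data. Given a good model class, the optimal value can be learned at a cost governed by $K/\nu$. Protection against undominated shifts is harder and can cost exponentially many samples in the dimension.

We have not tested the objective experimentally. It would be useful to find the best weight for $k>2$, and to replace the uniform curvature bound by an averaged one.

## References

- E. Aamari, C. Berenfeld, C. Levrard. Optimal reach estimation and metric learning. *Ann. Statist.*, 2023.
- E. Aamari, C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*, 2019.
- A. Abdollahpoorrostam, E. Sharifian, B. Şen, M. Cuturi, D. Kuhn. Brenier meets adversarial training: optimal transport geometry for robust learning. arXiv:2609.31363, 2026.
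- M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.
- L. Ambrosio, N. Gigli, G. Savaré. Metric measure spaces with Riemannian Ricci curvature bounded from below. *Duke Math. J.*, 2014.
- D. Bartl, S. Drapeau, J. Obłój, J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A*, 2021.
- J.-D. Benamou, Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*, 2000.
- S. Daneri, G. Savaré. Eulerian calculus for the displacement convexity in the Wasserstein distance. *SIAM J. Math. Anal.*, 2008.
- M. Erbar. The heat equation on manifolds as a gradient flow in the Wasserstein space. *Ann. Inst. H. Poincaré Probab. Statist.*, 2010.
- R. Gao, X. Chen, A. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. *Oper. Res.*, 2024.
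- R. Gao, A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.*, 2023.
- C. García Trillos, N. García Trillos. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969, 2025.
- N. García Trillos, M. Jacobs, J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR*, 2023.
- N. Gigli. On the regularity of harmonic maps from RCD(K,N) to CAT(0) spaces and related results. *Ars Inveniendi Analytica*, 2023.
- B.-X. Han, D.-Y. Liu, Z.-N. Zhu. On the geometry of Wasserstein barycenter I. arXiv:2412.01190, 2024.
- J. Huang, H. Ding. An effective manifold-based optimization method for distributionally robust classification. *ICLR*, 2025.
- Y.-H. Kim, B. Pass. Wasserstein barycenters over Riemannian manifolds. *Adv. Math.*, 2017.
- J. Liu, J. Wu, B. Li, P. Cui. Distributionally robust optimization with data geometry. *NeurIPS*, 2022.
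- J. Lott, C. Villani. Ricci curvature for metric-measure spaces via optimal transport. *Ann. of Math.*, 2009.
- D. Matthes, R. McCann, G. Savaré. A family of nonlinear fourth order equations of gradient flow type. *Comm. PDE*, 2009.
- R. McCann. Polar factorization of maps on Riemannian manifolds. *GAFA*, 2001.
- T. Milne, A. Nachman. Wasserstein GANs with gradient penalty compute congested transport. *COLT*, 2022.
- T. Rajala. Interpolated measures with bounded density in metric spaces satisfying the curvature-dimension conditions of Sturm. *J. Funct. Anal.*, 2012.
- S. Shafieezadeh-Abadeh, D. Kuhn, P. Mohajerin Esfahani. Regularization via mass transportation. *JMLR*, 2019.
- A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Backgrounds

For a finite measure $\alpha=\rho\mu$, put $\mathrm{Ent}(\alpha)=\int\rho\log\rho\,d\mu$. Put $\mathrm{Ent}(\alpha)=\infty$ if $\alpha\not\ll\mu$. This functional is weakly lower semicontinuous, and $-1/e\le\mathrm{Ent}(\alpha)\le0$ when $\alpha\le\mu$. For measures of equal mass, $\mathcal{GW}^2$ is the minimum of $\int d_g^2$ over their couplings.

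We use three standard facts, valid under Assumption 1. The first two are usually stated for probability measures. They are unchanged when both measures are multiplied by the same constant.

**Fact 1 (Displacement convexity;** Lott & Villani, 2009; Villani, 2009, Chapter 17**).** Let $\alpha_0,\alpha_1\ll\mu$ have compact support and equal mass. Their displacement interpolation is unique and satisfies

$$\mathrm{Ent}(\alpha_t)\le(1-t)\mathrm{Ent}(\alpha_0)+t\,\mathrm{Ent}(\alpha_1)+\tfrac K2t(1-t)\,\mathcal{GW}^2(\alpha_0,\alpha_1).$$

**Fact 2 (Evolution variational inequality;** Daneri & Savaré, 2008; Erbar, 2010; Ambrosio et al., 2014**).** The semigroup $H_s=e^{s\mathsf L}$ is given by probability kernels. It acts on measures by $\int\psi\,d(H_s\alpha)=\int H_s\psi\,d\alpha$, and $H_s\alpha\to\alpha$ weakly as $s\downarrow0$. If $\alpha,\beta$ have compact support and equal mass, and $\mathrm{Ent}(\beta)<\infty$, then

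$$e^{-Ks}\mathcal{GW}^2(H_s\alpha,\beta)-\mathcal{GW}^2(\alpha,\beta)\le2\Big(\int_0^se^{-Kr}dr\Big)\big(\mathrm{Ent}(\beta)-\mathrm{Ent}(H_s\alpha)\big).$$

**Fact 3 (First variation;** McCann, 2001**).** If $\gamma:[0,1]\to\mathcal M$ is a minimizing geodesic from $x$ to $q$, then

$$d_g^2(\mathrm{Exp}_x\xi,q)\le d_g^2(x,q)-2\langle\dot\gamma_0,\xi\rangle+o(\|\xi\|).$$

For $\psi:\mathcal M\to[0,1]$ define

$$\psi^+(x)=\sup_q[\psi(q)-\nu d_g^2(x,q)],\qquad\bar\psi(q)=\inf_x[\psi^+(x)+\nu d_g^2(x,q)].$$

Only points within distance $\nu^{-1/2}$ matter in either formula. The next lemma collects standard properties of these transforms.

**Lemma 2 (Best responses).**

*(i) The functions $\psi^+$ and $\bar\psi$ are $2\sqrt\nu$-Lipschitz, $\psi\le\bar\psi\le\psi^+\le1$, and $(\bar\psi)^+=\psi^+$.*

*(ii) Let $\psi$ be continuous. For $\mu$-a.e. $x$, exactly one geodesic from $x$ maximizes $\psi(\gamma_1)-\nu|\gamma|^2$. It is $T_t(x)=\mathrm{Exp}_x\big(t\nabla^{\mathcal M}\psi^+(x)/(2\nu)\big)$. It is minimizing, and $\nu|\gamma|^2\le\psi(\gamma_1)\le1$.*

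*(iii) Let $\psi$ be continuous, let $\beta\le\mu$, and let $\alpha$ have the same mass as $\beta$. Then*

$$\int\psi\,d\alpha-\int\psi^+d\beta\le\nu\,\mathcal{GW}^2(\alpha,\beta),\tag{6}$$

*with equality for $\alpha=(T_1)_\#\beta$. In that case $T_1$ is an optimal transport map and $(T_t)_\#\beta$ is the displacement interpolation.*

*Proof.* (i) The function $\psi^+$ is the supremum of the functions $(\psi(q)-\nu d_g^2(\cdot,q))_+$. The function $\bar\psi$ is the infimum of the functions $\min\{1,\psi^+(x)+\nu d_g^2(x,\cdot)\}$. All of these are $2\sqrt\nu$-Lipschitz. The remaining claims follow from the definitions.

(ii) A maximizer $\gamma$ exists because closed balls are compact, and it must be a minimizing geodesic. By Fact 3,

$$\psi^+(\mathrm{Exp}_x\xi)\ge\psi^+(x)+2\nu\langle\dot\gamma_0,\xi\rangle+o(\|\xi\|).$$

So $2\nu\dot\gamma_0=\nabla^{\mathcal M}\psi^+(x)$ wherever $\psi^+$ is differentiable, which is almost everywhere. The length bound follows from $\psi^+\ge0$.

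(iii) Integrate $\psi(q)-\psi^+(x)\le\nu d_g^2(x,q)$ against any coupling. Equality holds when $q=T_1(x)$. $\square$

## B Proof of Theorem 2

### B.1 Two estimates

**Lemma 3 (Entropy of best responses).** *Take finitely many continuous functions $\psi_y:\mathcal M\to[0,1]$, with best responses $T^y$. Let $\beta_y\le\mu$ have compact support. Put $\alpha_y=(T_1^y)_\#\beta_y$ and $G=\sum_y\mathcal{GW}^2(\alpha_y,\beta_y)$. Suppose that, for some $a\ge0$,*

$$\sum_y\int(H_s\psi_y-\psi_y)\,d\alpha_y\ge-as\qquad\text{for all }s>0.$$

*Then*

$$\sum_y\mathrm{Ent}(\alpha_y)\le\sum_y\mathrm{Ent}(\beta_y)+\frac K2G+\frac a{2\nu}.$$

*Proof.* Apply (6) to $H_s\alpha_y$, and its equality case to $\alpha_y$. This gives

$$\nu\sum_y\mathcal{GW}^2(H_s\alpha_y,\beta_y)\ge\sum_y\Big(\int H_s\psi_y\,d\alpha_y-\int\psi_y^+\,d\beta_y\Big)\ge\nu G-as.$$

Summing Fact 2 over $y$, we obtain

$$2\Big(\int_0^se^{-Kr}dr\Big)\sum_y\big(\mathrm{Ent}(H_s\alpha_y)-\mathrm{Ent}(\beta_y)\big)\le G-e^{-Ks}\Big(G-\frac{as}\nu\Big).$$

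Divide by $2\int_0^se^{-Kr}dr$, let $s\downarrow0$, and use lower semicontinuity. $\square$

The second estimate is of a known type (compare Rajala, 2012).

**Lemma 4 (Intermediate times).** *Let $T$ be a best response and let $\beta\le\mu$. Suppose that $d_g(x,T_1(x))\le r$ for $\beta$-a.e. $x$, and that $(T_1)_\#\beta\le ce^{Kr^2/2}\mu$ with $c\ge1$. Then $(T_t)_\#\beta\le ce^{Kr^2/2}\mu$ for every $t\in[0,1]$.*

*Proof.* Let $A$ be a bounded Borel set. Let $\beta'$ be the restriction of $\beta$ to $T_t^{-1}(A)$, and suppose its mass $b$ is positive. We have $\mathrm{Ent}(\beta')\le0$ and $\mathrm{Ent}((T_1)_\#\beta')\le b(\log c+Kr^2/2)$. Jensen's inequality and Fact 1 give

$$b\log\frac b{\mu(A)}\le\mathrm{Ent}((T_t)_\#\beta')\le b\Big[t\log c+\frac{Kr^2}2\big(t+t(1-t)\big)\Big].$$

Since $t+t(1-t)\le1$, it follows that $b\le ce^{Kr^2/2}\mu(A)$. $\square$

### B.2 The equilibrium

**Step 1: an optimal model.** Let

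$$S=\{\sigma\in[0,1]^k:\ \text{some }z\in\mathcal Z\text{ has }\ell(z,y)\le\sigma_y\text{ for all }y\}.$$

By Assumption 2, $S$ is compact and convex. It is also closed under increasing coordinates within $[0,1]^k$. We minimize $\sum_y\int\psi_y^+d\mu_y$ over all maps $\psi:\mathcal M\to S$.

By Lemma 2(i), replacing each $\psi_y$ by $\bar\psi_y$ preserves both the constraint and the value. We may therefore take a minimizing sequence with $2\sqrt\nu$-Lipschitz components. By Arzelà–Ascoli, a subsequence converges locally uniformly, and then the transforms converge pointwise. Dominated convergence yields a continuous minimizer $\psi$.

A Borel selection gives a model $f^*$ with $\ell(f^*,y)\le\psi_y$ for all $y$. The loss vector of every model is $S$-valued, so

$$R(f^*)=R^*=\sum_y\int\psi_y^+d\mu_y.$$

Let $T^y$ be the best response to $\psi_y$. Define

$$\gamma_t^*=T_t^Y(X),\qquad Q_y=(T_1^y)_\#\mu_y,\qquad Q_X=\sum_yQ_y,\qquad w_y=\frac{dQ_y}{dQ_X}.$$

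**Step 2: Bayes optimality.** Let $\psi':\mathcal M\to S$ be continuous, and put $\psi^\epsilon=\psi+\epsilon(\psi'-\psi)$ for $0<\epsilon<1$. Fix $y$ and a point $x$ with a unique best response, and let $q_\epsilon$ attain $(\psi_y^\epsilon)^+(x)$. Then

$$\frac{(\psi_y^\epsilon)^+(x)-\psi_y^+(x)}\epsilon\le(\psi_y'-\psi_y)(q_\epsilon)\le1.$$

By compactness and uniqueness, $q_\epsilon\to T_1^y(x)$ as $\epsilon\downarrow0$. The minimality of $\psi$ and the reverse Fatou lemma give

$$\sum_y\int(\psi_y'-\psi_y)\,dQ_y\ge0.$$

Take $\psi'=(1-\chi)\psi+\chi\sigma$, where $\chi:\mathcal M\to[0,1]$ is any continuous function and $\sigma$ ranges over a countable dense subset of $S$. We conclude that

$$\langle w(q),\psi(q)\rangle=\min_{\sigma\in S}\langle w(q),\sigma\rangle\qquad\text{for }Q_X\text{-a.e. }q.\tag{7}$$

Consequently $L(f,\gamma^*)\ge\mathbb E[\psi_Y(\gamma_1^*)-\nu|\gamma^*|^2]=R^*$ for every model $f$.

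Suppose another shift $\gamma$ has this property. Then

$$R^*\le L(f^*,\gamma)\le\mathbb E[\psi_Y(\gamma_1)-\nu|\gamma|^2]\le\mathbb E\,\psi_Y^+(X)=R^*.$$

So $\gamma$ is almost surely a best response to $\psi_Y$, and $\gamma=\gamma^*$ by Lemma 2(ii).

**Step 3: the density bound.** Let $A$ be a bounded Borel set, and let $\beta_y$ be the restriction of $\mu_y$ to $(T_1^y)^{-1}(A)$. Then $(T_1^y)_\#\beta_y=Q_y|_A$. Since $S$ is closed and convex, $H_s\psi(q)\in S$ for every $q$. Hence (7) gives

$$\sum_y\int_A(H_s\psi_y-\psi_y)\,dQ_y=\int_A\langle w,H_s\psi-\psi\rangle\,dQ_X\ge0.$$

Lemma 3 with $a=0$ now yields

$$\sum_y\mathrm{Ent}(Q_y|_A)\le\sum_y\mathrm{Ent}(\beta_y)+\frac K2\,\mathbb E\big[|\gamma^*|^2\mathbf 1\{\gamma_1^*\in A\}\big].\tag{8}$$

The right side is at most $\frac K{2\nu}Q_X(A)$. Thus each $Q_y$ has a density $\rho_y$ with respect to $\mu$. Put $\rho=\sum_y\rho_y$. Jensen's inequality and the arbitrariness of $A$ give

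$$\rho\log\frac\rho k\le\sum_y\rho_y\log\rho_y\le\frac K{2\nu}\,\rho\qquad\mu\text{-a.e.}$$

Therefore $\rho\le ke^{K/(2\nu)}$. Lemma 4, with $c=k$ and $r^2=1/\nu$, shows that $\gamma^*$ is $ke^{K/(2\nu)}$-dominated.

Let $\pi_y=P(Y=y)$, which the shift does not change. Then

$$\sum_y\mathrm{Ent}(Q_y)=\mathrm{KL}(Q_X\|\mu)+I_Q+\sum_y\pi_y\log\pi_y,\qquad\sum_y\mathrm{Ent}(\mu_y)=I_P+\sum_y\pi_y\log\pi_y.$$

All densities are bounded, so letting $A\uparrow\mathcal M$ in (8) proves (5).

**Step 4: the binary 0–1 loss.** Here $S=\{\sigma\in[0,1]^2:\sigma_1+\sigma_2\ge1\}$. For $Q_X$-a.e. $q$, equation (7) holds and $q$ is the endpoint of a best response $\gamma^y$ for each $y$ with $w_y(q)>0$. Fix such a point and any such geodesics, and write $w=w(q)$. Summing over these $y$, we have for all $q'$

$$\langle w,\psi(q)\rangle\le\langle w,\psi(q')\rangle\le\sum_yw_y\big[\psi_y^+(\gamma_0^y)+\nu d_g^2(\gamma_0^y,q')\big],$$

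with equality at $q'=q$. Fact 3, applied at the endpoints, gives $\sum_yw_y\dot\gamma_1^y=0$. There are two cases.

- If $w_1>w_2$, then (7) forces $\psi_1(q)=0$. By Lemma 2(ii), $\gamma^1$ is constant. Then $\gamma^2$ is also constant if $w_2>0$. The case $w_2>w_1$ is symmetric.
- If $w_1=w_2$, then $|\gamma^1|=|\gamma^2|$, and $\nu|\gamma^1|^2+\nu|\gamma^2|^2\le\psi_1(q)+\psi_2(q)=1$.

Hence $|\gamma^*|^2\le1/(2\nu)$ almost surely. No mass enters $\{w_1\ne w_2\}$ along a nonconstant geodesic, so $\rho_y\le1$ there. On $\{w_1=w_2\}$ we have $\rho_1=\rho_2$, and (8) gives $\rho_y\le e^{K/(4\nu)}$. Lemma 4, with $c=1$ and $r^2=1/(2\nu)$, completes the proof. $\square$

## C Proofs for the Exact Formulation

### C.1 Proof of Lemma 1

By domination and Fubini's theorem, almost surely $\varphi_Y$ is differentiable at $(t,\gamma_t)$ for almost every $t$. The function $t\mapsto\varphi_Y(t,\gamma_t)$ is Lipschitz, and at those times

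$$\frac d{dt}\varphi_Y(t,\gamma_t)=\Big(\partial_t\varphi_Y+\frac{\|\nabla\varphi_Y\|^2}{4\nu}\Big)+\nu\|\dot\gamma_t\|^2-\frac{\|\nabla\varphi_Y-2\nu\dot\gamma_t\|^2}{4\nu}.\tag{9}$$

Integrate over $t$, and bound the first bracket by its positive part. At the endpoint use

$$\ell(f(\gamma_1),Y)\le\varphi_Y(1,\gamma_1)+\big(\ell(f(\gamma_1),Y)-\varphi_Y(1,\gamma_1)\big)_+.$$

Now take expectations. By domination, the two positive parts together contribute at most $C\mathcal V(f,\varphi)$. $\square$

### C.2 Proof of Theorem 1

**A potential for each model.** Given $f$, let $\psi_y=\ell(f(\cdot),y)$. Define the Hopf–Lax potential

$$\varphi_y(1,\cdot)=\bar\psi_y,\qquad\varphi_y(t,x)=\sup_q\Big[\bar\psi_y(q)-\frac{\nu d_g^2(x,q)}{1-t}\Big]\quad(t<1).\tag{10}$$

It takes values in $[0,1]$. Since $\bar\psi_y$ is $2\sqrt\nu$-Lipschitz, every maximizer satisfies $d_g(x,q)\le2(1-t)/\sqrt\nu$. It follows that $\varphi_y$ is $4\sqrt\nu$-Lipschitz in $x$ and $4$-Lipschitz in $t$.

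For $t<t'$, the triangle and Cauchy–Schwarz inequalities give

$$\varphi_y(t',x')-\varphi_y(t,x)\le\frac{\nu d_g^2(x,x')}{t'-t}.$$

At a point of differentiability, take $t'=t+\epsilon$ and $x'=\mathrm{Exp}_x(\epsilon\nabla^{\mathcal M}\varphi_y/(2\nu))$, and let $\epsilon\downarrow0$. This gives $\partial_t\varphi_y+\|\nabla^{\mathcal M}\varphi_y\|^2/(4\nu)\le0$.

Extend $\varphi$ to a tubular neighborhood of $\mathcal M$, constant along the normal fibers. The resulting pair is admissible, and $\nabla\varphi_y=\nabla^{\mathcal M}\varphi_y$ on $\mathcal M$. By Lemma 2(i), $\varphi_y(1,\cdot)\ge\psi_y$ and $\varphi_y(0,\cdot)=\psi_y^+$. Hence

$$\mathcal V(f,\varphi)=0,\qquad J_C(f,\varphi)=R(f).\tag{11}$$

**Parts (i) and (iii).** Apply Lemma 1 to $\gamma^*$ with weight $C_0$, and use $L(f,\gamma^*)\ge R^*$. Since $J_C=J_{C_0}+(C-C_0)\mathcal V$, this proves (iii). In particular $J_C\ge R^*$. Applying (11) to an optimal model proves (i).

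**Part (ii).** Let $(f,\varphi)$ be a minimizer and let $C>C_0$. By (iii), $\mathcal V(f,\varphi)=0$. We claim that

$$\varphi_y(1,q)-\varphi_y(0,x)\le\nu d_g^2(x,q)\qquad\text{for all }x,q\in\mathcal M.\tag{12}$$

Let $\gamma$ be a minimizing geodesic from $x$ to $q$. For a small tangent vector $\xi$ at $x$, let $\xi_t$ be its parallel transport along $\gamma$, and put $\gamma_t^\xi=\mathrm{Exp}_{\gamma_t}\xi_t$. On a fixed small ball, $\xi\mapsto\gamma_t^\xi$ is a diffeomorphism onto its image for every $t$.

The measure $\mu$ has the same null sets as the volume. So by Fubini's theorem, for almost every $\xi$ and almost every $t$, the potential is differentiable and $v$ vanishes at $(t,\gamma_t^\xi)$. Identity (9) holds along these curves as well, and gives

$$\varphi_y(1,\gamma_1^\xi)-\varphi_y(0,\gamma_0^\xi)\le\nu\int_0^1\|\dot\gamma_t^\xi\|^2dt.$$

Letting $\xi\to0$ proves (12).

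We also have $\ell(f(q),y)\le\varphi_y(1,q)$ for all $y$ and $\mu$-a.e. $q$. If $f$ is continuous, this holds at every $q$. In general, consider the set of $q$ at which some $z\in\mathcal Z$ satisfies these $k$ inequalities. It is closed and dense, so it equals $\mathcal M$. We can therefore redefine $f$ on a null set, by a Borel selection, so that the inequalities hold everywhere. Then (12) gives $R(f)\le\mathbb E\,\varphi_Y(0,X)=R^*$. $\square$

### C.3 Proof of Proposition 1

Put $\psi_y=\ell(f(\cdot),y)$. Dynkin's formula, localized to compact sets, gives $H_s\psi_y\ge\psi_y-\Lambda s$. The localization can be removed because $\psi_y$ is bounded and the diffusion does not explode.

Let $T^y$ be the best response to $\psi_y$, and put $Q_y=(T_1^y)_\#\mu_y$. For a bounded Borel set $A$, apply Lemma 3 to the single class $y$, with $\beta_y$ the restriction of $\mu_y$ to $(T_1^y)^{-1}(A)$ and with $a=\Lambda Q_y(A)$. We obtain

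$$\mathrm{Ent}(Q_y|_A)\le\frac{K+\Lambda}{2\nu}\,Q_y(A).$$

Thus $Q_y\le e^{(K+\Lambda)/(2\nu)}\mu$. By Lemma 4, with $c=e^{\Lambda/(2\nu)}$ and $r^2=1/\nu$, the shift $\gamma_t=T_t^Y(X)$ is $C$-dominated. Lemma 1 gives $R(f)=L(f,\gamma)\le J_C(f,\varphi)$ for every $\varphi$, and (11) gives equality for one $\varphi$. The last claim follows from Theorem 3(ii), applied to this shift for $\hat f$. $\square$

## D Proof of Theorem 3

Let $U$ be a random variable in $[0,B]$. By convexity,

$$\mathbb Ee^{U/B}\le e^{(e-1)\mathbb EU/B},\qquad\mathbb Ee^{-U/B}\le e^{-(1-1/e)\mathbb EU/B}.$$

Let $\bar U$ be the mean of $n$ independent copies. By Markov's inequality, each of the bounds

$$\bar U\le2\,\mathbb EU+\frac{2Bu}n,\qquad\mathbb EU\le2\bar U+\frac{2Bu}n$$

fails with probability at most $e^{-u}$.

For each element of the net, apply both bounds to $v(t_i,X_i)$, and apply Hoeffding's inequality to $\varphi_{Y_i}(0,X_i)$. The total failure probability is at most $4Ne^{-u}=\zeta$. Write $\widehat{\mathcal V}$ for the empirical mean of $v$. Passing from the net to the class, and using $Bu\ge1$, we get for all pairs in $\mathcal F$

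$$\mathcal V\le2\widehat{\mathcal V}+\frac{5Bu}n,\qquad\widehat{\mathcal V}\le2\mathcal V+\frac{5Bu}n,$$

$$\Big|\frac1n\sum_i\varphi_{Y_i}(0,X_i)-\mathbb E\,\varphi_Y(0,X)\Big|\le B\sqrt{\frac{2u}n}+\frac2n.$$

Since $C\ge1$, it follows that $J_C\le\widehat J+\Delta$ and $\widehat J\le J_{4C}+\Delta$ on $\mathcal F$. Together with Theorem 1(i), this gives

$$R^*\le J_C(\hat f,\hat\varphi)\le\widehat R+\Delta\le R^*+\varepsilon_{\mathcal F}+2\Delta.$$

This proves (i). Part (ii) follows from Lemma 1, and part (iii) from Theorem 1(iii). $\square$

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 4

We build two clusters joined by a rarely sampled arc. The arc is short in one instance and long in the other.

**Construction.** Choose $b\in(a,1/4)$, $h>0$ and $r'$ such that $r:=2h+\sqrt{2b}<r'<1/\sqrt2$. Put

$$F_0(x)=\max\Big\{b-\tfrac12(|x|-2h)_+^2,\ |x|-r\Big\}.$$

This function is even, nonnegative and $1$-Lipschitz, and it vanishes exactly at $\pm r$. Moreover $F_0(x)+x^2/2$ is convex.

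Convolve $F_0$ with an even mollifier of radius $\epsilon<\min\{h,\,b-a,\,(r'-r)/2\}$. The result $F$ is smooth and even, grows linearly, and satisfies

$$F''\ge-1,\qquad F=b\text{ near }[-h,h],\qquad\min F\le\epsilon<\min\Big\{b-a,\ \inf_{|x|\ge r'}F\Big\}.$$

The first curve is the horizontal axis, with density proportional to $e^{-KF}$. For the second curve, replace the arc $[-h,h]$ by the graph of an even smooth bump, supported in $(-h,h)$, of length at least $2$. Give the new arc the unnormalized density $e^{-Kb}$, and keep $e^{-KF}$ elsewhere. Both distributions satisfy Assumption 1. Label each point by the sign of its first coordinate.

As $K\to\infty$, Laplace's method shows that the set $\{|x_1|>r'\}$ has mass $o(1)$ and the middle arc has mass $o(e^{-aK})$, under both distributions. Conditioned on avoiding that arc, the two distributions coincide. Their total variation distance is therefore $o(e^{-aK})$.

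On the first curve, moving all points of $[-r',r']$ to the origin gives $R^*\ge\frac12-r'^2-o(1)$. On the second curve, every point outside the middle arc is at distance at least $1$ from the apex, so the sign classifier gives $R^*=o(1)$. Put $c=(\frac12-r'^2)/3$.

**Part (i).** Let $f$ be a fixed smooth function of $x_1$ that predicts the correct label for $|x_1|\ge h$. Let $\varphi_y=\ell(f(\cdot),y)$, independent of $t$. Then $\varphi_Y(0,X)$ and $v$ vanish outside the middle arc and are bounded independently of $K$. Hence $J_C=o(1)$ for $C\le e^{aK}$, which is below $R^*$ for large $K$.

**Part (ii).** For large $K$ the two optimal values differ by more than $2c$. An estimator as in the statement forces the laws of the two samples to be at total variation distance at least $1/3$. For $n\le e^{aK}$ this distance is $o(1)$.

**Part (iii).** On each curve, take an optimal model and its potential (10), and mollify both in arclength. By convexity $v$ still vanishes. For a narrow mollifier the objective changes by at most $c/2$.

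Extend each potential to the plane along normal fibers, using a fixed cutoff, and extend each model by a constant. The potentials are smooth in $x$, with jointly continuous gradient, and Lipschitz in $t$. So both pairs are admissible on both curves. The curves do not depend on $K$ and are straight outside a compact set. The Lipschitz bounds for (10) therefore give an envelope independent of $K$. $\square$

### E.2 Proof of Theorem 5

We embed a torus as two nearby sheets with opposite labels. In the second instance the sheets trade places at the points of a net.

**Construction.** Let $\mathbb T=(\mathbb R/200\mathbb Z)\times(\mathbb R/\mathbb Z)^{m-1}$, with the flat metric and the uniform distribution. Give label $1$ to $\{0\le x_1<100\}$ and label $2$ to the rest. The translation $x\mapsto x'=x+100e_1$ exchanges the labels. Let $\mathbb T'$ be the quotient by this translation. Let $\iota:\mathbb T\to\mathbb R^{2m}$ be the quotient map followed by the isometric embedding of $\mathbb T'$ as a product of circles.

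Choose a maximal $1/10$-separated set in $\mathbb T'$, and call its preimage in $\mathbb T$ the *net*. Choose a smooth $\chi:\mathbb T\to[0,1]$ with $\chi(x')=\chi(x)$ and $\|\nabla\chi\|\le80$, equal to $1$ on the net and to $0$ at distance at least $1/40$ from it. The balls of radius $1/20$ around the net are disjoint and Euclidean, so $\{\chi\ne0\}$ has mass at most $2^{-m}$.

For $j\in\{0,1\}$ define

$$E_j(x)=\Big(\iota(x),\ \epsilon\,e^{i\pi(x_1/100+j\chi(x))}\Big)\in\mathbb R^{2m}\times\mathbb C.$$

The last coordinate changes sign under $x\mapsto x'$, so each $E_j$ is an embedding. Let $P_j$ be the image of the labeled uniform distribution, and let $R_j$ be its robust risk.

As $\epsilon\to0$, the induced metrics converge smoothly to the flat metric, and the densities converge smoothly to a constant. For small $\epsilon$, Assumption 1 therefore holds with $K=1$. Lengths exceed flat lengths by a factor between $1$ and $\lambda$, where we may assume $\lambda^2\le1+\min\{1,\eta\}$.

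Let $R^\circ$ be the optimal value on the flat torus. Only moves of length at most $1$ matter, so

$$R^\circ-\eta\le R_j^*\le R^\circ\le\frac4{200}.\tag{13}$$

The last bound comes from the classifier that outputs the true label.

**Part (ii).** Choose a Borel map $z$ from $\mathbb T$ to the net that moves points by at most $1/10$ and satisfies $z(x')=z(x)'$. At every net point, $E_1(z)=E_0(z')$. Let $x$ be uniform on $\mathbb T$ with label $y(x)$. Moving $x$ to $z(x)$ costs at most $1/50$ in either instance. Hence, for every $f$,

$$R_0(f)\ge\mathbb E\,\ell\big(f(E_0(z(x))),\,y(x)\big)-\tfrac1{50},$$

$$R_1(f)\ge\mathbb E\,\ell\big(f(E_0(z(x))),\,3-y(x)\big)-\tfrac1{50}.$$

The second line uses the substitution $x\mapsto x'$. Adding the two lines gives $R_0(f)+R_1(f)\ge24/25$.

Generate both samples from the same points of $\mathbb T$, and give the learner the same internal randomness. The outputs agree with probability at least $1-n2^{-m}\ge9/10$. The two expected risks thus sum to at least $\frac9{10}\cdot\frac{24}{25}>\frac45$, which proves (ii).

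**Part (i).** Let $\Phi=(f^\circ,\varphi^\circ)$ consist of an optimal model on the flat torus and its potential (10). Fix a smooth $G:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Put

$$\omega(\theta,s)=G\Big(\theta-\tfrac16\sin\big(6(\theta-s)\big)\Big).$$

Then $\omega=0$ for $\theta\le1/6$, $\omega=1$ for $\theta\ge5/6$, and $\partial_\theta\omega=0$ when $\theta=s$.

Fix $j$, and consider an ambient point near either manifold. Project its first $2m$ coordinates onto $\iota(\mathbb T)$. Of the two preimages in $\mathbb T$, exactly one, say $x$, allows us to write the argument of the last coordinate as

$$\pi\big(x_1/100+j\chi(x)+(-1)^j\theta\big)\pmod{2\pi},\qquad\theta\in[0,1).$$

At this ambient point, define the $j$-th pair by

$$\Phi_j=\big(1-\omega(\theta,\chi(x))\big)\,\Phi(x)+\omega(\theta,\chi(x))\,\Phi(x').$$

The definitions for the two preimages agree near $\theta=0$ and $\theta=1$, so the potential is locally Lipschitz. It is differentiable whenever $\varphi^\circ$ is differentiable at $(t,x)$ and $(t,x')$. Hence $\Phi_j$ is admissible for both instances.

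On $E_j(\mathbb T)$ we have $\theta=0$. On $E_{1-j}(\mathbb T)$ we have $\theta=\chi(x)$ or $\theta=0$. So $\partial_\theta\omega$ vanishes on both manifolds, and there the ambient gradient of each component of the potential has norm at most $4+80\sup|\partial_s\omega|$. The time derivative is at most $4$ in absolute value. The envelope is therefore an absolute constant.

Near $E_j(\mathbb T)$, the pair $\Phi_j$ is simply $\Phi(x)$. Under $P_j$ it therefore has $\mathcal V=0$ and objective $R^\circ$ for every weight. By (13), the class $\{\Phi_0,\Phi_1\}$ has $\varepsilon_{\mathcal F}\le\eta$ under both distributions. $\square$
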